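\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.1cm]{geometry}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\W}{\mathrm{W}}
\newcommand{\MW}{\mathrm{MW}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}

\title{A Sharp Stability Threshold for Warm-Started\\
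Differentiable Expectation-Maximisation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Differentiating the Expectation-Maximisation (EM) algorithm turns the
Mixture-Wasserstein distance to a Gaussian mixture into a loss on point clouds.
To minimise it, Bo\"it\'e et al.\ recommend the Warm-Start flow, which
back-propagates through the latest EM step only. We show that this flow can be
repelled by its own target, and we find the worst-case threshold at which this
begins. We work with fixed uniform weights, unregularised covariances and
constant step sizes, and allow $T$ differentiated EM steps per update. Consider a
non-degenerate state of zero loss where EM has local rate $\rho<1$, and let
$\kappa$ be the ratio of the extreme covariance eigenvalues, normalised by the
cluster masses. The state is locally stable for small step sizes if
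$\rho^T<4\sqrt{2\kappa}/(1+\sqrt{2\kappa})^2$. When the dimension and the number
of components are unrestricted, this threshold is optimal for every $\kappa$ and
$T$: above it, we construct states that are unstable for all step sizes. For
$\kappa=1$, it equals $12\sqrt2-16\approx0.97$. Instability does not require
adversarial data. For each $T$, we give a three-component target on the line such
that, whatever the sample size and step size, almost no initialisation converges
with zero loss to a cloud that is close to the target in $6$-Wasserstein distance.
\end{abstract}

\tableofcontents

\section{Introduction}

The Mixture-Wasserstein distance $\MW_2$ \cite{CGT19,DD20} compares two Gaussian
Mixture Models (GMMs) by transporting the components of one onto those of the
other. Bo\"it\'e, Tanguy, Delon, Desolneux and Flamary \cite{BTDDF25} compose it
with the EM algorithm \cite{DLR77}, and move a point cloud by gradient descent
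until its fitted GMM matches a target. Their preferred method is the
\emph{Warm-Start flow}: the fit is carried over from one update to the next, and
each update differentiates a single EM step. They use it for colour transfer,
style transfer and texture synthesis.

\paragraph{Why should one step be enough?}
The justification of the one-step gradient in \cite[Condition~1]{BTDDF25} asks
for the Jacobian of the EM map to have norm $\rho\ll1$. The same paper measures
norms around $0.6$, and finds that one-step gradients are inaccurate. Yet its
one-step and Warm-Start flows behave almost exactly like the flow with full
automatic differentiation. This suggests that $\rho\ll1$ can be relaxed a great
deal, and one may wonder whether mere convergence of EM, that is $\rho<1$, is
enough. We examine the most basic requirement: a flow started near a state of
zero loss should stay near it and converge.

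Truncated differentiation is well studied in bi-level optimisation. Bolte, Pauwels
and Vaiter \cite{BPV23} bound the error of the one-step gradient in terms of
$\rho$ and deduce approximate criticality. Shaban et al.\ \cite{SCHB19} and Fung
et al.\ \cite{FHL22} obtain descent directions. Their conditions involve the
conditioning of the derivative with respect to the outer variable, which for EM
depends on the points near the cluster boundaries. Recent analyses of warm starts
include \cite{MKO26,ZSL26}. The counter-examples of \cite{SCHB19,JLLY22} rest on
bias: the truncated gradient does not vanish at the solution. At zero loss there
is no such bias, and the question is one of stability. Repulsive minimisers also
appear in \cite{BLPV25}, where they are sharp minimisers of an unrolled objective.
The instability found here persists for arbitrarily small steps.

Our sufficient condition uses a classical criterion of Strang \cite{Str62} for the
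positivity of $AB+BA$, in the angular form of Gustafson \cite{Gus68}. This
criterion is optimal for arbitrary positive definite matrices. The matrices
produced by EM are far from arbitrary, since they are all moments of one dataset,
and the main work is to show that EM nevertheless attains the worst case. To our
knowledge, neither a stability threshold nor an unstable target has been given
for this flow.

\paragraph{Objectives.}
We determine how far the condition $\rho\ll1$ can be relaxed. We use fixed uniform
weights, as recommended in \cite{BTDDF25}, no covariance regularisation, a
constant step size, and $T\ge1$ differentiated EM steps per update. Set
\begin{equation}\label{eq:threshold}
\rho_*(\kappa):=\frac{4\sqrt{2\kappa}}{(1+\sqrt{2\kappa})^2},\qquad \kappa\ge1 .
\end{equation}
\begin{itemize}
\item A non-degenerate state of zero loss, with EM rate $\rho$ and covariance
condition number $\kappa$, is stable for small step sizes if
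$\rho^T<\rho_*(\kappa)$ (Theorem~\ref{thm:stable}). The conditioning of the
derivative with respect to the data does not enter this threshold.
\item Whenever $\rho_*(\kappa)<\rho^T<1$, there is such a state, in high dimension
and with many components, that is unstable for every step size
(Theorem~\ref{thm:sharp}).
\item For every $T$, there is a three-component target on $\R$ for which
\emph{all} zero-loss clouds near the target distribution are unstable for every
step size (Theorem~\ref{thm:line}).
\end{itemize}

\paragraph{Paper outline.}
In Section~\ref{sec:lin}, we linearise the flow. Section~\ref{sec:threshold}
establishes the threshold, and Section~\ref{sec:line} treats data distributed
like the target. The longer proofs are postponed to Appendix~\ref{app}.

\section{Linearisation of the Warm-Start Flow}\label{sec:lin}

\subsection{Reminders on EM and GMM-OT}

A parameter $\theta=(m_k,\Sigma_k)_{k=1}^K\in\Theta:=(\R^d\times S_d^{++}(\R))^K$
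defines Gaussians $g_k=\cN(m_k,\Sigma_k)$, which we identify with their
densities, and responsibilities $\gamma_k:=g_k/\sum_l g_l$. Let $\mu$ be a
probability measure with finite sixth moment that is not supported in a
hyperplane. Its cluster masses are $N_k:=\int\gamma_k\dd\mu$. The fixed-weights EM
step $F(\theta,\mu)$ returns the mean and covariance of each measure
$\gamma_k\mu/N_k$. For a cloud $X\in\R^{n\times d}$ with empirical measure $\mu_X$,
we write $F_X:=F(\cdot,\mu_X)$, and $F_X^T$ for its $T$-th iterate. The exponent
$T$ never denotes a transpose.

Fix a target $\nu=\frac1K\sum_kg_k^*$ with distinct components and parameter
$\theta^*$. By \cite[Proposition~4]{DD20} and Birkhoff's theorem, the loss is
\[
\cL(\theta):=\MW_2^2\Big(\frac1K\sum_kg_k,\nu\Big)
=\min_{\pi}\frac1K\sum_k\W_2^2(g_k,g^*_{\pi(k)}),
\]
where $\pi$ ranges over permutations. Near $\theta^*$, the identity is the only
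optimal permutation, so $\cL$ is smooth there. The Warm-Start flow of depth $T$
and step size $\eta>0$ is
\begin{equation}\label{eq:flow}
\theta_{t+1}=F_{X_t}^T(\theta_t),\qquad
X_{t+1}=X_t-\frac{\eta n}{2}\,
\nabla_X\big[\cL(F_X^T(\theta_t))\big]\Big|_{X=X_t}.
\end{equation}
The factor $n/2$ is a normalisation. In case of a tie, any optimal permutation
may be used.

\begin{remark}
For $T=1$, this is \cite[Algorithm~3]{BTDDF25}, except that the latter evaluates
$\partial_XF$ at $\theta_{t+1}$ instead of $\theta_t$. This factor multiplies
$\nabla\cL$, which vanishes at $\theta^*$. The two versions thus have the same
Jacobian at the equilibria defined below, and our proofs apply to both.
\end{remark}

\subsection{Equilibria and Their Jacobian}

We call $\mu$, or a cloud $X$, an \emph{equilibrium} if
$F(\theta^*,\mu)=\theta^*$. The pair $(\theta^*,X)$ is then a fixed point of
\eqref{eq:flow} with zero loss. From now on, $g_k$, $\gamma_k$ and $N_k$ are
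evaluated at $\theta^*$ unless stated otherwise.

We identify a tangent vector at $\theta^*$ with the variations $h_k$ of $\log g_k$
that it induces. The tangent space $\cH$ then consists of the tuples $h=(h_k)_k$
of polynomials of degree at most two with $\int h_k\dd g_k=0$. We set
\[
\ip{h}{\tilde h}:=\sum_kN_k\int h_k\tilde h_k\dd g_k,\qquad
\bar h:=\sum_k\gamma_kh_k .
\]
Displacements $v$ of the data are measured in $L^2(\mu;\R^d)$. At an equilibrium,
let $J:=\partial_\theta F$, let $B$ be the derivative of $F$ with respect to the
displacement, and let $G:=BB^*$. Define the self-adjoint operator $D$ by
$\cL=\ip{h}{Dh}+\cO(\|h\|^3)$. The formula for $J$ below is the classical
missing-information identity \cite{DLR77}.

\begin{prop}\label{prop:forms}
At an equilibrium, $J$ is self-adjoint, and
\begin{equation}\label{eq:forms}
\ip{h}{Jh}=\int\Big(\sum_k\gamma_kh_k^2-\bar h^2\Big)\dd\mu
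=\int\sum_{k<l}\gamma_k\gamma_l(h_k-h_l)^2\dd\mu,\qquad
\ip{h}{Gh}=\int|\nabla\bar h|^2\dd\mu .
\end{equation}
The operator $D$ acts on each component separately. Let $\lambda_i$ be the
eigenvalues of $\Sigma_k$, and $\xi_i$ the standardised coordinates of $g_k$ in an
eigenbasis. On the $k$-th component,
\begin{equation}\label{eq:D}
D\xi_i=\frac{\lambda_i}{KN_k}\,\xi_i,\qquad
D(\xi_i\xi_j-\delta_{ij})=\frac{1}{KN_k}\,
\frac{\lambda_i\lambda_j}{\lambda_i+\lambda_j}\,(\xi_i\xi_j-\delta_{ij}).
\end{equation}
\end{prop}

\begin{proof}
Fix $h\in\cH$. For any $(\theta,\mu)$, the Gaussians $g_k^+$ returned by
$F(\theta,\mu)$ match moments up to order two, so
\[
\sum_kN_k(\theta,\mu)\int h_k\dd g_k^+=\int\sum_k\gamma_k(\theta)h_k\dd\mu .
\]
We differentiate this at the equilibrium. Since $\int h_k\dd g_k=0$, the left-hand
side varies by $\ip{h}{h^+}$, where $h^+$ is the variation of $F$. A variation
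$\tilde h$ of $\theta$ changes $\gamma_k$ by
$\gamma_k(\tilde h_k-\sum_l\gamma_l\tilde h_l)$, which gives the formula for $J$. A
displacement $v$ changes the right-hand side by $\int\nabla\bar h\cdot v\dd\mu$, so
$B^*h=\nabla\bar h$.

Finally, let $(e,E)$ be a variation of $(m_k,\Sigma_k)$, written in the eigenbasis.
Then $\int h_k^2\dd g_k=\sum_ie_i^2/\lambda_i+\sum_{i,j}E_{ij}^2/(2\lambda_i\lambda_j)$,
while the second-order term of $\W_2^2$ is
$\sum_ie_i^2+\sum_{i,j}E_{ij}^2/(2(\lambda_i+\lambda_j))$ \cite{BJL19}. Comparing
the two gives \eqref{eq:D}.
\end{proof}

\begin{definition}
The \emph{EM rate} and the \emph{condition number} of an equilibrium are
\[
\rho:=\|J\|,\qquad
\kappa:=\frac{\max_k\lambda_{\max}(\Sigma_k)/N_k}{\min_k\lambda_{\min}(\Sigma_k)/N_k}.
\]
The equilibrium is \emph{regular} if $\rho<1$ and $G\succ0$. For a given $\eta$, an
equilibrium $X$ is \emph{stable} if, for every neighbourhood of $(\theta^*,X)$, the
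trajectories of \eqref{eq:flow} started close enough remain in it and converge
geometrically to an equilibrium. It is \emph{unstable} if the Jacobian of
\eqref{eq:flow} at $(\theta^*,X)$ has an eigenvalue of modulus greater than $1$.
\end{definition}

Note that $\rho$ is the spectral radius of $\partial_\theta F$, so it is at most
its operator norm in any coordinates. An unstable equilibrium has a neighbourhood
that almost every trajectory leaves (Lemma~\ref{lem:null}).

\begin{lemma}\label{lem:pop}
The target $\mu=\nu$ is a regular equilibrium, with $N_k=1/K$ and
$\ip{h}{(I-J)h}=\int\bar h^2\dd\nu$.
\end{lemma}

\begin{proof}
Everything but regularity follows from $\gamma_k\nu=g_k/K$. If $\bar h$ equals a
constant $c$, then $\sum_k(h_k-c)g_k=0$. Distinct Gaussians are linearly
independent over the polynomials, so $h_k=c$ for all $k$. As $h_k$ is centred,
$h=0$. Hence $I-J\succ0$ and $G\succ0$.
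\end{proof}

Let $P:=I+J+\dots+J^{T-1}$ and $Q:=GPD$. The linearisation of \eqref{eq:flow} is
\begin{equation}\label{eq:full}
h^+=J^Th+PBv,\qquad v^+=v-\eta B^*PDh^+ .
\end{equation}
At a regular equilibrium, $B$ is onto. Setting $u:=Bv$, we obtain the quotient map
\[
\cA_\eta(h,u):=(h^+,\,u-\eta Qh^+),\qquad h^+=J^Th+Pu,
\]
whose eigenvalues are eigenvalues of \eqref{eq:full}. Eliminating $h$ shows that a
number $\zeta$ outside the spectrum of $J^T$ is an eigenvalue of $\cA_\eta$ if and
only if
\begin{equation}\label{eq:char}
(\zeta-1)I+\eta\,\zeta\,Q(\zeta I-J^T)^{-1}P\quad\text{is singular.}
\end{equation}

\section{The Stability Threshold}\label{sec:threshold}

\subsection{Stability Below the Threshold}

\begin{theorem}\label{thm:stable}
A regular equilibrium $X$ with $\rho^T<\rho_*(\kappa)$ is stable for all
sufficiently small $\eta>0$.
\end{theorem}

\begin{proof}
Put $a:=\sqrt{2\kappa}$ and $r:=\rho^T$. By \eqref{eq:D}, the condition number of
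$D$ is at most $a^2$. Since $J\succeq0$, that of $I-J^T$ is at most $1/(1-r)$. By
Kantorovich's inequality, a positive definite operator of condition number at most
$C$ turns any vector by an angle of at most
$\arccos\frac{2\sqrt C}{1+C}=\arcsin\frac{C-1}{C+1}$. The two angle bounds sum to
less than $\pi/2$ exactly when
\[
\frac{r}{2-r}<\frac{2a}{1+a^2},\qquad\text{that is,}\qquad
r<\frac{4a}{(1+a)^2}=\rho_*(\kappa).
\]
Thus $\ip{(I-J^T)y}{Dy}>0$ for all $y\neq0$.

Let $S:=PD(I-J^T)^{-1}P$. Taking $y=(I-J^T)^{-1}Pu$ gives $\ip{u}{Su}>0$ for real
$u\ne0$, and hence $\operatorname{Re}\ip{u}{Su}>0$ for complex $u\neq0$. If
$GSu=\lambda u$, then $\ip{u}{Su}=\lambda\ip{u}{G^{-1}u}$. Therefore all
eigenvalues of $GS$ have positive real part.

As $\eta\to0$, each eigenvalue $\zeta$ of $\cA_\eta$ tends either to an eigenvalue
of $J^T$ or to $1$. In the second case, \eqref{eq:char} shows that $(1-\zeta)/\eta$
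is an eigenvalue of an operator that tends to $GS$. So $\zeta=1-\eta\lambda+o(\eta)$
with $\operatorname{Re}\lambda>0$, and $\cA_\eta$ has spectral radius less than $1$
for small $\eta$.

Fix such an $\eta$. Since $B$ is onto, we can complete
$y:=(\theta-\theta^*,F_X(\theta^*)-\theta^*)$ into local coordinates $(y,w)$. All
points with $y=0$ are fixed, and $\partial y^+/\partial y=\cA_\eta$ at the given
equilibrium. In a suitable norm, we thus have $|y^+|\le q|y|$ and
$|w^+-w|\le C|y|$ on a neighbourhood, for some $q<1$. Summing the geometric series
proves stability.
\end{proof}

For instance, $\rho_*(1)=12\sqrt2-16\approx0.97$, and $\rho_*(9)>0.6$. A rate of
$0.6$ is therefore harmless for $T=1$ as long as $\kappa\le9$. On the other hand,
$\rho_*(10^4)\approx0.028$.

\begin{remark}\label{rem:KL}
The threshold comes from the mismatch between the Wasserstein geometry of the loss
and the Fisher geometry of EM. Even for identity covariances, $D$ weighs means
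twice as much as covariances. Suppose that $\W_2^2$ is replaced in $\cL$ by the
Kullback--Leibler divergence, and that $N_k=1/K$. Then $D=I/2$, and the same proof
gives stability for every $\rho<1$, already with $T=1$.
\end{remark}

\subsection{Instability Above the Threshold}

\begin{theorem}\label{thm:sharp}
Let $\kappa\ge1$, $T\ge1$ and $\bar\rho\in(0,1)$ satisfy
$\bar\rho^{\,T}>\rho_*(\kappa)$. There exist $K$, $d$ and a target whose
covariances all equal $\diag(\kappa,1,\dots,1)$, with the following property. For
every sufficiently large $n$, there is a regular equilibrium
$X\in\R^{n\times d}$, with $N_k=1/K$ and EM rate at most $\bar\rho$, that is
unstable for every $\eta>0$. The means of the target can be taken arbitrarily far
apart.
\end{theorem}

Consider all regular equilibria of rate at most $\bar\rho$ and condition number at
most $\kappa$. By Theorems~\ref{thm:stable} and~\ref{thm:sharp}, the least depth
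that makes each of them stable for small steps is
\[
\left\lceil\frac{\log(1/\rho_*(\kappa))}{\log(1/\bar\rho)}\right\rceil,
\]
provided that the quotient is not an integer. This depth is asymptotic to
$\log\kappa/(2\log(1/\bar\rho))$ as $\kappa\to\infty$. In particular, no positive
bound on the EM rate alone guarantees stability.

Both of our constructions use the following criterion, which is proved in
Appendix~\ref{app:lemmas}. We write $\psi\otimes\varphi$ for the operator
$u\mapsto\ip{\varphi}{u}\psi$. Note that $P$ and $\cA_\eta$ are defined for any
pair of operators $(J,Q)$, self-adjoint or not.

\begin{lemma}\label{lem:criterion}
Let $J_0,Q_0$ act on a Euclidean space, with $\|J_0\|<1$, and let
$P_0:=I+\dots+J_0^{T-1}$. Suppose that $Q_0=\psi\otimes\varphi$ on a subspace that
contains $\psi$ and is invariant under $J_0$, and that
\begin{equation}\label{eq:sign}
\ip{\varphi}{(I-J_0)^{-1}\psi}<0<\ip{\varphi}{P_0\psi}.
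\end{equation}
Then there is $\epsilon>0$ such that, if $\|J-J_0\|+\|Q-Q_0\|<\epsilon$, the map
$\cA_\eta$ has spectral radius greater than $1$ for every $\eta>0$. If $(J_0,Q_0)$
is an orthogonal direct sum of blocks, then $\epsilon$ can be chosen independently
of the number of copies of each block.
\end{lemma}

The conclusion is unaffected if we multiply $Q$ by a positive constant, or
conjugate $J$ and $Q$ by the same operator. Condition \eqref{eq:sign} says that $T$
steps of EM and the converged algorithm respond to the perturbation $\psi$ with
opposite signs, as measured by $\varphi$.

To prove Theorem~\ref{thm:sharp}, we surround one component by many others, and
place two families of points on its boundaries. By \eqref{eq:forms}, a point with
responsibility $\gamma$ enters $J$ with weight $\gamma(1-\gamma)$, whereas it
enters the dominant part of $G$ with weight $\gamma^2(1-\gamma)^2$. A heavy family
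with small $\gamma$ thus sets $J$, and a light family with $\gamma=1/2$ sets $G$
independently. The details are in Appendix~\ref{app:sharp}.

\section{Instability for Data Distributed Like the Target}\label{sec:line}

The clouds of Theorem~\ref{thm:sharp} are adversarial. One could hope that clouds
resembling the target, which are the ones the flow is meant to produce, are always
stable. This already fails on the line.

\begin{theorem}\label{thm:line}
For every $T\ge1$, there exist $\delta,\sigma,r_0>0$ such that the target
\[
\nu=\tfrac13\cN(\delta,1)+\tfrac13\cN(-\delta,1)+\tfrac13\cN(3,\sigma^2)
\]
has the following properties.
\begin{enumerate}
\item Every equilibrium $X$ with $\W_6(\mu_X,\nu)<r_0$ is regular, and is unstable
for every $\eta>0$.
\item Such equilibria exist. Almost surely, for large $n$, an i.i.d.\ sample of
size $n$ from $\nu$ becomes one after its points are moved by a uniform $o(1)$.
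\item For every $n\ge3$ and $\eta>0$, the set of initialisations $(\theta_0,X_0)$
from which \eqref{eq:flow} converges to a limit with $\cL(\theta_\infty)=0$ and
$\W_6(\mu_{X_\infty},\nu)<r_0$ has Lebesgue measure zero.
\end{enumerate}
\end{theorem}

The radius $r_0$ does not depend on $n$ or $\eta$. The theorem does not exclude
convergence with zero loss to a cloud outside this ball. The failure is due to
truncation: near a regular equilibrium, the loss of the converged EM fit has a
non-degenerate manifold of minima, to which exact gradient descent converges for
small steps.

The mechanism is as follows. Points that cross the boundary of the narrow component
add or remove mass at $x=3$ for the two overlapping components. If mass is added
there, one EM step pulls their means apart. The converged fit instead brings them
together, because the added mass raises the kurtosis. The proof is in
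Appendix~\ref{app:line}.

\subsection*{Conclusion and Outlook}

For local stability of the Warm-Start flow, the condition $\rho\ll1$ can be relaxed
to $\rho^T<\rho_*(\kappa)$, and the constant $\rho_*(\kappa)$ cannot be increased.
One step is thus enough over a wide range of rates for well-conditioned targets,
while the worst-case depth grows like $\log\kappa$. We have not determined the best
threshold for fixed $K$ and $d$, nor whether Theorem~\ref{thm:line} has an analogue
with two components. Learnable weights, regularised covariances and adaptive
optimisers are also outside the scope of our results.

\appendix
\section{Supplementary Material}\label{app}

\subsection{Postponed Proofs on Instability}\label{app:lemmas}

\paragraph{Proof of Lemma~\ref{lem:criterion}.}
We use the matrix form of Rouch\'e's theorem. Let $Z,\tilde Z$ be holomorphic
matrix functions near a closed disc, with $\|Z^{-1}\|\,\|\tilde Z-Z\|<1$ on its
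boundary. Then $\det Z$ and $\det\tilde Z$ have the same number of zeros in the
disc, because $Z+t(\tilde Z-Z)$ is invertible on the boundary for all $t\in[0,1]$.

Suppose that the lemma fails. Then there are $(J_j,Q_j,\eta_j)$, with
$\|J_j-J_0\|+\|Q_j-Q_0\|\to0$, whose maps $\cA_{\eta_j}$ have spectral radius at
most $1$. The number of copies of each block may depend on $j$. We may assume that
$\eta_j\to\eta\in[0,\infty]$.

If $\eta<\infty$, define for $\operatorname{Re}s\ge0$
\[
Z(s):=sI+\zeta\,Q_0(\zeta I-J_0^T)^{-1}P_0,\qquad \zeta=1+\eta s,
\]
and define $Z_j$ likewise from $(J_j,Q_j,\eta_j)$. We have
\[
Z(s)\psi=\big(s+\zeta\ip{\varphi}{(\zeta I-J_0^T)^{-1}P_0\psi}\big)\psi .
\]
Since $(I-J_0^T)^{-1}P_0=(I-J_0)^{-1}$, the scalar factor is negative at $s=0$. It
is positive for large real $s$, so it vanishes at some $s_0>0$. As $Z(s)$ is
invertible for large $s$, the zeros of $\det Z$ are isolated. Choose a small circle
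around $s_0$, contained in $\{\operatorname{Re}s>0\}$, on which $Z$ is invertible.
Neither the circle nor $\|Z^{-1}\|$ depends on the number of copies of the blocks,
and $\|Z_j-Z\|\to0$ uniformly on the circle. For large $j$, the matrix $Z_j(s)$ is
therefore singular at some $s$ with $\operatorname{Re}s>0$. By \eqref{eq:char},
$1+\eta_js$ is an eigenvalue of modulus greater than $1$, a contradiction.

If $\eta=\infty$, then $\cA_{\eta_j}/\eta_j$ approaches the map
$(h,u)\mapsto(0,-Q_0(J_0^Th+P_0u))$ in norm. This map has the eigenvector
$(0,\psi)$, with eigenvalue $-\ip{\varphi}{P_0\psi}\ne0$. Rouch\'e's theorem on a
small circle around this eigenvalue shows that the spectral radius of
$\cA_{\eta_j}$ tends to infinity, again a contradiction. \qed

\medskip
The next lemma is standard, as is its use in Appendix~\ref{app:line}; compare
\cite{LPP19}. We include a proof because our maps need not be invertible.

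\begin{lemma}\label{lem:null}
Suppose that a $\mathcal C^1$ map has a fixed point at which its Jacobian has an
eigenvalue of modulus greater than $1$. Then the points whose forward orbit stays in
a sufficiently small closed ball around it form a Lebesgue null set.
\end{lemma}

\begin{proof}
Split the space as $E^u\oplus E^c$, according to whether the eigenvalues have modulus
greater than $1$ or not. Choose norms and $q>q'>1$ such that the Jacobian expands
$E^u$ by at least $q$, and has norm at most $q'$ on $E^c$. In a small ball, if the
difference $\Delta$ of two points satisfies $|\Delta^u|\ge|\Delta^c|$, then so does
the difference of their images, and $|\Delta^u|$ grows by a factor of at least
$(q+q')/2$. The closed set of points that stay in the ball thus meets each
translate of $E^u$ at most once. It is null by Fubini's theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

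\paragraph{A two-dimensional model.}
Choose $\rho_0<\bar\rho$ with $r:=\rho_0^T>\rho_*(\kappa)$, and let
$a:=\sqrt{2\kappa}$. On a plane with orthonormal basis $(e,f)$, set
\begin{equation}\label{eq:plane}
De=\kappa e,\quad Df=\tfrac12f,\quad
J_0=\tfrac{\rho_0}{2}(e-f)\otimes(e-f),\quad
G_0=\psi\otimes\psi,\quad \psi=e+sf .
\end{equation}
To choose $s$, let $w:=e+af$. The operator $P_0^{-1}$ fixes $e+f$ and multiplies
$e-f$ by a number in $(0,1]$, so $P_0^{-1}w$ has positive coordinates. We take $s>0$
such that $P_0\psi$ is a positive multiple of $w$.

Then $G_0P_0D=\psi\otimes\varphi$ with $\varphi=DP_0\psi$, and
$\ip{\varphi}{P_0\psi}>0$. Moreover, $\ip{\varphi}{(I-J_0)^{-1}\psi}$ is a positive
multiple of
\[
\ip{Dw}{(I-J_0^T)^{-1}w}
=\ip{Dw}{w}+\frac{r}{2(1-r)}\ip{Dw}{e-f}\ip{w}{e-f}
=a^2-\frac{r\,a(a-1)^2}{4(1-r)} .
\]
This is negative because $r(1+a)^2>4a$. So \eqref{eq:sign} holds, and it remains to
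realise \eqref{eq:plane} with EM.

\paragraph{The target.}
Let $\ell$ be a large integer and $j:=\lceil\sqrt\ell\,\rceil$. There is a set
$\cC\subset\{\pm1\}^\ell$ of size $2^j$ such that
\begin{enumerate}
\item[(i)] $c\cdot c'\le\ell/2$ for distinct $c,c'\in\cC$;
\item[(ii)] every product of one to four distinct coordinates averages to zero on
$\cC$.
\end{enumerate}
Indeed, draw $v_1,\dots,v_\ell$ independently and uniformly in $\mathbb F_2^j$, and
take the words $((-1)^{b\cdot v_i})_i$ for $b\in\mathbb F_2^j$. The inner product of
two words depends only on $b+b'$. By Hoeffding's inequality, the probability that
it exceeds $\ell/2$ for some $b\neq b'$ is at most $2^je^{-\ell/8}$. Property (ii)
fails only if a sum of one to four of the $v_i$ vanishes, which has probability at
most $\ell^42^{-j}$. Both bounds tend to zero.

Let $d=3+\ell$ and $K=1+|\cC|$. We use coordinates
$(x,y,z)\in\R\times\R^2\times\R^\ell$, where $x$ is the first Euclidean coordinate
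divided by $\sqrt\kappa$. In these coordinates, the components are $g_0=\cN(0,I)$
and $g_c=\cN((0,0,2c),I)$ for $c\in\cC$. Their means are at least $2\sqrt\ell$
apart, and
\begin{equation}\label{eq:logit}
\log(g_c/g_0)=2c\cdot z-2\ell .
\end{equation}
We call a quantity \emph{negligible} if it decays faster than every power of
$\ell$. For example, $1/|\cC|$ is negligible, while $K=e^{o(\ell)}$.

\paragraph{An exact equilibrium.}
Let $\alpha$ and $\beta$ be the uniform probability measures on the respective sets
\[
\Big\{\Big(1,0,0,\big(1+\tfrac{\log(\ell-1)}{2\ell}\big)c\Big):c\in\cC\Big\}
\quad\text{and}\quad
\big\{(1,\pm\sqrt{1+s},\pm\sqrt{1+s},c):c\in\cC\big\}.
\]
We look for $\mu$ in the form
\[
K\mu=\frac{\rho_0\ell}{2}\,\alpha+\frac{2}{\sqrt\ell}\,\beta+\sum_k\omega_k ,
\]
where the positive measure $\omega_k$ completes the moments of component $k$. We
first define \emph{ideal} responsibilities. At the points indexed by $c$, the pair
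$(\gamma_0,\gamma_c)$ is $(1/\ell,1-1/\ell)$ for $\alpha$ and $(1/2,1/2)$ for
$\beta$. These ratios agree with \eqref{eq:logit}. On $\omega_k$, we set
$\gamma_k=1$.

We prescribe the moments of order at most two of $\omega_k$ so that, with ideal
responsibilities, $K\gamma_k\mu$ has the same such moments as $g_k$. Each component
$c$ receives negligible mass from $\alpha$ and $\beta$, so the prescribed moments of
$\omega_c$ are negligibly close to those of $g_c$. Component $0$ receives
$p\alpha+\ell^{-1/2}\beta$, where $p:=\rho_0/2<1/2$. By (ii), $\omega_0$ must
therefore have mass $1-p+o(1)$, a bounded mean on the $x$-axis, and a diagonal
covariance. The diagonal entries tend to $1-p^2/(1-p)^2$ for $x$, to $1/(1-p)$ for
$y$, and to $1$ for $z$. All these limits are positive.

We realise a prescribed mass, mean $m$ and covariance $C\succ0$ by $2d$ equal atoms
at $m\pm\sqrt d\,C^{1/2}e_i$, where $(e_i)$ is the canonical basis. Each $C$ above is
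negligibly close to a bounded diagonal matrix. Hence, for every $c'\in\cC$, the
value of $c'\cdot z$ at these atoms is within $\cO(\sqrt\ell)$ of its value at the
mean of $g_k$. By (i) and \eqref{eq:logit}, the true responsibilities then differ
from the ideal ones by at most $e^{-\ell+o(\ell)}$ on the whole support of $\mu$.
The resulting errors in the moments are also at most $e^{-\ell+o(\ell)}$.

These bounds remain valid if we shift each prescribed moment by at most
$e^{-\ell/2}$. The map that sends a vector of shifts to minus the resulting vector
of errors is thus a continuous map from a cube into itself. At a fixed point, given
by Brouwer's theorem, the shifts cancel the errors. We obtain
\begin{equation}\label{eq:balanced}
K\int q\,\gamma_k\dd\mu=\int q\dd g_k
\quad\text{for all $k$ and all polynomials $q$ of degree at most two.}
\end{equation}
So $\mu$ is a probability measure and an equilibrium, with $N_k=1/K$.

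\paragraph{Computation of $J$ and $G$.}
Multiplying the inner product and the forms \eqref{eq:forms} by $K$ does not change
the operators. We may thus take $\|h\|^2=\sum_k\int h_k^2\dd g_k=1$ and integrate
against $K\mu$. We have
\begin{equation}\label{eq:grad}
\nabla\bar h=\sum_k\gamma_k\nabla h_k
+\sum_{k<l}\gamma_k\gamma_l(h_k-h_l)\nabla\log(g_k/g_l).
\end{equation}
By Jensen's inequality and \eqref{eq:balanced}, the first sum has squared norm at
most $\sum_k\int|\nabla h_k|^2\dd g_k\le2$ in $L^2(K\mu)$.

On the support of $\mu$, we have $|h_k|\le\cO(\ell)\|h_k\|_{L^2(g_k)}$. In the second
sum of \eqref{eq:grad} and in the formula for $J$, we may therefore use the ideal
responsibilities, at a negligible cost. Only the pairs $(0,c)$, on $\alpha$ and
$\beta$, then remain. We may also drop $h_c$ from $h_0-h_c$: the function equal to
$h_c$ at the points indexed by $c$ has squared norm $\cO(\ell^2/|\cC|)$ in
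$L^2(\alpha+\beta)$.

Let $R_\alpha$ and $R_\beta$ be the operators of the forms $\int h_0^2\dd\alpha$ and
$\int h_0^2\dd\beta$. We check below that they are bounded uniformly in $\ell$.
Since $|\nabla\log(g_0/g_c)|^2=4\ell$, the second sum in \eqref{eq:grad} has squared
norm $\frac{\sqrt\ell}{2}\ip{h}{R_\beta h}+\cO(1)$. Consequently, in operator norm,
\begin{equation}\label{eq:JG}
J=\tfrac{\rho_0}{2}R_\alpha+o(1),\qquad \tfrac{2}{\sqrt\ell}\,G=R_\beta+o(1).
\end{equation}

We compute $R_\alpha$ and $R_\beta$ in the Hermite basis of component $0$, in which
$D$ is diagonal. By (ii) and the sign symmetry in $y$, the following subspaces are
mutually orthogonal for both forms.
\begin{itemize}
\item The span of $x$, $x^2-1$, the $y_i^2-1$ and the $z_i^2-1$. These functions are
constant on each of the two supports. Set $e:=x$ and $f:=(y_1^2+y_2^2-2)/2$, which
are orthonormal. On this span, $R_\beta=(e+sf)\otimes(e+sf)$ and
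$R_\alpha=(e-f)\otimes(e-f)+o(1)$. The error comes from the values of the
$z_i^2-1$, which form a vector of norm $\cO(\ell^{-1/2}\log\ell)$.
\item Each plane spanned by $z_i$ and $xz_i$. There, both operators equal
$\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)+o(1)$.
\item Each line spanned by $z_iz_{i'}$ with $i\neq i'$. There, both equal $1+o(1)$.
\item Each plane spanned by $y_i$ and $xy_i$, and each line spanned by $y_1y_2$ or by
$y_iz_{i'}$. There, $R_\alpha=0$, and $R_\beta$ depends only on $s$.
\end{itemize}
By \eqref{eq:D}, $De=\kappa e$ and $Df=f/2$. Hence $(J,2\ell^{-1/2}Q)$ is within
$o(1)$ of a direct sum $(J_0,Q_0)$ of copies of finitely many blocks that do not
depend on $\ell$. One of these blocks is the model \eqref{eq:plane}, and
$\|J_0\|=\rho_0$. For large $\ell$, we therefore have $\|J\|<\bar\rho$, and
Lemma~\ref{lem:criterion} applies.

\paragraph{From the measure to a cloud.}
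Fix such an $\ell$, and replace $\mu$ by $(1-\tau)\mu+\tau\nu$ for a small $\tau>0$.
This preserves \eqref{eq:balanced}, the bound $\|J\|<\bar\rho$ and the hypothesis of
Lemma~\ref{lem:criterion}. The new measure has full support, and $G\succ0$ by
Lemma~\ref{lem:pop}.

We conclude with the theorem of Seymour and Zaslavsky \cite{SZ84}: given a
probability measure of full support on a path-connected space and finitely many
continuous integrable functions, for every sufficiently large $n$ there are $n$
points on which the average of each function equals its integral. We apply it to
the integrands of \eqref{eq:balanced} and of the matrix entries of
\eqref{eq:forms}. The resulting cloud is an equilibrium with the same $N_k$, $J$,
$G$ and $D$. \qed

\subsection{Proof of Theorem~\ref{thm:line}}\label{app:line}

\paragraph{The two overlapping components.}
We first consider the two-component target
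$\nu_b:=\frac12\cN(\delta,1)+\frac12\cN(-\delta,1)$, with data $\nu_b$. We denote its
tangent space and operators by $\cH_b,J_b,P_b,D_b$. Define $\psi\in\cH_b$ by
$\ip{\psi}{h}=\bar h(3)$, and let $\varphi:=D_bP_b\psi$. We claim that, for fixed
$T$ and as $\delta\to0$,
\begin{equation}\label{eq:fifteen}
\ip{\varphi}{(I-J_b)^{-1}\psi}=-\frac{15}{\delta^2}+\cO(1).
\end{equation}
The computation exploits the familiar near-cancellation between separating two
means and reducing their variances; see for instance \cite{HN16}.

Index the components by $\pm$, and let $t:=\gamma_+-\gamma_-=\tanh(\delta x)$. An
orthonormal basis of $\cH_b$ is given by
\[
\begin{array}{lll}
e_1:& h_\pm=x\mp\delta, & \bar e_1=x-\delta t,\\[2pt]
e_2:& h_\pm=((x\mp\delta)^2-1)/\sqrt2, & \bar e_2=(x^2+\delta^2-1-2\delta xt)/\sqrt2,\\[2pt]
e_3:& h_\pm=\pm((x\mp\delta)^2-1)/\sqrt2,\quad & \bar e_3=((x^2+\delta^2-1)t-2\delta x)/\sqrt2,\\[2pt]
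e_4:& h_\pm=\pm(x\mp\delta), & \bar e_4=xt-\delta .
\end{array}
\]
In this basis, $D_b=\diag(1,\frac12,\frac12,1)$. Expanding $\tanh$ gives
\[
\bar e_4-\sqrt2\,\delta\,\bar e_2=-\tfrac{\delta^3}{3}(x^4-6x^2+3)+\cO(\delta^5).
\]
Here and in the next display, the remainders are bounded by the stated power of
$\delta$ times a fixed polynomial in $|x|$. We pass to the orthonormal basis
$f_1=e_1$, $f_3=e_3$, $f_2=(e_2+\sqrt2\delta e_4)/\sqrt{1+2\delta^2}$ and
$f_4=(e_4-\sqrt2\delta e_2)/\sqrt{1+2\delta^2}$. Let $H_i$ be the orthonormal Hermite
polynomials of $\cN(0,1)$. Then
\[
\bar f_i=A_{ii}\,(H_i+\cO(\delta^2)),\qquad
A:=\diag\big(1,\,1,\,\sqrt3\,\delta,\,-\tfrac{\sqrt{24}}{3}\delta^3\big).
\]
By Lemma~\ref{lem:pop}, $I-J_b=A(I+\cO(\delta^2))A$ in this basis, and thus
$A^{-1}J_bA=\diag(0,0,1,1)+\cO(\delta^2)$. With $v:=(H_i(3))_{i=1}^4$, we have
$\psi=A(v+\cO(\delta^2))$. It follows that
\[
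P_b\psi=A\big(\diag(1,1,T,T)v+\cO(\delta^2)\big),\qquad
(I-J_b)^{-1}\psi=A^{-1}\big(v+\cO(\delta^2)\big).
\]
The only off-diagonal entries of $D_b$ in this basis are
$(D_b)_{24}=(D_b)_{42}=\delta/(\sqrt2(1+2\delta^2))$. So all entries of
$AD_bA^{-1}$ are bounded, except for
$(AD_bA^{-1})_{24}=-3/(\sqrt{48}\,\delta^2)+\cO(1)$. Since
$v_2v_4=8\cdot30/\sqrt{48}$, this proves \eqref{eq:fifteen}.

We fix $\delta\in(0,1)$ such that \eqref{eq:fifteen} is negative. As
$\ip{\varphi}{P_b\psi}=\ip{D_bP_b\psi}{P_b\psi}>0$, condition \eqref{eq:sign} holds.

\paragraph{The narrow component.}
We now add $g_3=\cN(3,\sigma^2)$, take $\mu=\nu$, and let $\sigma\to0$. The notation
$\tO$ hides powers of $\log(1/\sigma)$. We multiply the inner product and the forms
by $3/2$, so that integrals are taken against $\hat\nu:=\nu_b+g_3/2$. The tangent
space is $\cH_b\oplus\cH_3$. Let $\Gamma:=\mathrm d\nu_b/\mathrm d\hat\nu$, and
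$y:=(x-3)/\sigma$. For $h=(h_b,h_3)$, we have
\[
\bar h=\Gamma\,\bar h_b+(1-\Gamma)h_3,\qquad
|\Gamma'|\le C\,\Gamma(1-\Gamma)\,\frac{1+|y|}{\sigma},
\]
where $\bar h_b$ is computed in the two-component model. If $\|h\|\le1$, then
$\bar h_b$, $\bar h_b'$, $h_3$ and $\sigma h_3'$ are bounded by a fixed polynomial in
$|y|$. The measure $\omega:=\Gamma(1-\Gamma)\hat\nu$ has density at most
$\min(1,g_3)$, so
\begin{equation}\label{eq:omega}
\int(1+|y|)^j\dd\omega=\tO(\sigma)\quad\text{for every fixed }j .
\end{equation}
By \eqref{eq:forms}, $\ip{h}{Jh}=\ip{h_b}{J_bh_b}+\int(\bar h_b-h_3)^2\dd\omega$.
Together with \eqref{eq:D}, this gives
\[
J=\diag(J_b,0)+\tO(\sigma),\qquad P=\diag(P_b,I)+\tO(\sigma),\qquad
D=\diag(D_b,\cO(\sigma^2)).
\]

Let $c_\sigma:=\int(\Gamma')^2\dd\hat\nu$, which is $\tO(1/\sigma)$ by
\eqref{eq:omega}. On the interval $[3,3+2\sigma\sqrt{\log(1/\sigma)}]$, the function
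$\Gamma$ goes from $\cO(\sigma)$ to $1-\cO(\sigma)$, and the density of $\hat\nu$ is
bounded below. The Cauchy--Schwarz inequality gives $1/c_\sigma=\tO(\sigma)$. Now
write
\[
(\Gamma\bar h_b)'=\Gamma'\,\bar h_b(3)+\Gamma'\,(\bar h_b-\bar h_b(3))
+\Gamma\,\bar h_b' .
\]
The difference $\bar h_b-\bar h_b(3)$ is bounded by $\sigma$ times a polynomial in
$|y|$. So the last two terms are $\cO(1)$ in $L^2(\hat\nu)$, and
$G_{bb}/c_\sigma\to\psi\otimes\psi$.

Up to polynomial factors in $|y|$, the functions $(\Gamma\bar h_b)'$ and
$((1-\Gamma)h_3)'$ are bounded by $\Gamma/\sigma$ and $(1-\Gamma)/\sigma$
respectively. By \eqref{eq:omega} and $(1-\Gamma)\hat\nu=g_3/2$, we obtain
$G_{b3}=\tO(1/\sigma)$ and $G_{33}=\cO(1/\sigma^2)$. Multiplying the blocks yields
\[
Q=GPD=\begin{pmatrix}
c_\sigma(\psi\otimes\varphi+o(1)) & \tO(\sigma)\\
\tO(1/\sigma) & \cO(1)
\end{pmatrix}.
\]
With $U:=\diag(I,\sqrt\sigma\,I)$, it follows that
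\[
UJU^{-1}\to\diag(J_b,0),\qquad
c_\sigma^{-1}\,UQU^{-1}\to\diag(\psi\otimes\varphi,0).
\]
We fix $\sigma$ so small that Lemma~\ref{lem:criterion} applies to this pair.

\paragraph{Proof of 1.}
By Lemma~\ref{lem:pop}, $\nu$ is a regular equilibrium. Its operator $J$ is also
invertible. Indeed, $\ip{h}{Jh}=0$ forces the three polynomials $h_k$ to coincide.
Their common value is centred under three Gaussians whose moment vectors
$(1,\pm\delta,1+\delta^2)$ and $(1,3,9+\sigma^2)$ are linearly independent, so it is
zero.

The masses $N_k$ and the forms \eqref{eq:forms} are integrals of continuous
functions of growth $\cO(1+|x|^6)$. They are therefore continuous in $\mu$ for
$\W_6$. For small $r_0$, every equilibrium with $\W_6(\mu,\nu)<r_0$ is thus regular,
has $J$ invertible, and satisfies the hypothesis of Lemma~\ref{lem:criterion} after
the same conjugation and scaling. We also take $r_0$ so small that this ball
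contains no Dirac mass.

\paragraph{Proof of 2.}
The operator $B$ is onto at $\nu$. We can thus choose smooth, compactly supported
vector fields $v_1,\dots,v_6$ whose images under $B$ form a basis of $\cH$. For
$s\in\R^6$, let
\[
\Psi_\mu(s):=F\Big(\theta^*,\big(\mathrm{id}+\textstyle\sum_is_iv_i\big)_\#\mu\Big).
\]
The map $\Psi_\nu$ is a local diffeomorphism at $0$, with $\Psi_\nu(0)=\theta^*$.
Almost surely, the empirical measures $\mu_n$ tend to $\nu$ in $\W_6$, and then
$\Psi_{\mu_n}\to\Psi_\nu$ uniformly near $0$. Brouwer's theorem, applied to
$s\mapsto s-\Psi_\nu^{-1}(\Psi_{\mu_n}(s))$, gives $s_n\to0$ such that
$\Psi_{\mu_n}(s_n)=\theta^*$ for large $n$.

\paragraph{Proof of 3.}
Consider a limit as in the statement. Then $\theta_\infty$ is a relabelling of
$\theta^*$, and it is fixed by $F^T_{X_\infty}$. An EM step that changes the
parameter strictly increases the likelihood, so $\theta_\infty$ is fixed by
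$F_{X_\infty}$. Thus $X_\infty$ is one of the equilibria of part 1. If there is no
such equilibrium with $n$ points, there is nothing to prove.

Otherwise, let $\Phi_\pi$ be the update map \eqref{eq:flow}, computed with the fixed
permutation $\pi$. It is real analytic on the product of $\Theta$ and the set of
non-constant clouds, which is connected for $n\ge3$. By \eqref{eq:full}, its Jacobian
determinant at a suitably relabelled equilibrium is $(\det J)^T\neq0$. Hence
$\Phi_\pi$ is a local diffeomorphism almost everywhere, and preimages of null sets
under $\Phi_\pi$ are null.

By part 1, each possible limit has a ball as in Lemma~\ref{lem:null}. The interiors
of countably many of these balls cover all the possible limits. A trajectory that
converges to such a limit eventually stays in one of these balls. Its starting point
therefore lies in the preimage of one of countably many null sets, under one of
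countably many compositions of the maps $\Phi_\pi$. The union of these preimages is
null. \qed

\end{document}
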